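# The Price of Emulating an Expert Projective Cone Scheduler with an Approximate Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert projective cone scheduler on $n$ queues can be emulated from $T$ observations with average loss $O(\sqrt{\ln(n)/T})$, and recent work on inverse optimization improves the dependence on $T$ to $1/T$. These guarantees require the learner to solve a hard maximization exactly in every slot. Master asked what happens when that maximization is only approximated. In this paper we give matching upper and lower bounds. For $n\ge5$, $T$ at least polylogarithmic in $n$, and a solver whose error $\alpha$ is above the statistical error, the minimax normalized average loss is, up to absolute constants,
$$\min\{\alpha,\;T^{-2/k}/k\},\qquad k=\min\{n-1,\lceil\ln T\rceil\}.$$
The loss therefore vanishes however poor the solver is. However, the rate $T^{-1/2}$ is lost as soon as there are six queues, and in large systems the optimal rate is $1/\ln T$. Under the non-uniform exponential time hypothesis, no polynomial-time learner beats $1/\ln T$ by more than a power of $\ln\ln T$, even when the expert is known to run MaxWeight on a known conflict graph. We also find the optimal exponent when the expert is itself approximate.

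## 1. Introduction

A projective cone scheduler serves a backlog $x$ with the feasible configuration $s$ that maximizes $\langle s,Bx\rangle$ [2]. The matrix $B$ is hard to choose by hand, so Master [1] proposed to learn it by watching an expert. His multiplicative weights algorithm maximizes the estimated objective once per slot. This maximization can be NP-hard, as it is when the configurations are the independent sets of a wireless conflict graph. The last section of [1] asks how an approximate computation affects our ability to emulate the expert.

In this paper we answer that question. Substituting a solver of accuracy $\alpha$ into the existing analysis adds $\alpha$ to the normalized average loss, and this term never decays. We show that it can be removed by reusing the expert's past decisions, and we determine how slowly this must happen. For constant $\alpha>0$ the rates are as follows.

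| Setting | Optimal normalized average loss |
|---|---|
| Exact solver (earlier work) | at most $\mathrm{poly}(n)/T$ |
| Approximate solver, fixed $n\ge4$ | $\Theta(T^{-2/(n-1)})$ |
| Approximate solver and expert, fixed $n\ge3$ | $\Theta(T^{-2/(n+1)})$ |
| Approximate solver, $\ln T\le n\le T$ | $\Theta(1/\ln T)$ |
| Polynomial time, known conflict graph (conditional) | $(\ln T)^{-1-o(1)}$ |

The closest earlier work is on online inverse linear optimization. Bärmann et al. [3] obtained total loss $O(\sqrt T)$, and Sakaue et al. [4] gave an efficient $O(d\ln T)$ bound for $d$ parameters. In the Euclidean normalization, the total loss is now known to be $O(d)$ [5] and in fact $\Theta(\sqrt d)$ [6, 7] for long horizons. Several of these papers allow a suboptimal expert, but all of them let the learner optimize exactly. Our lower bounds show that their rates depend on this assumption.

Online learning with approximation algorithms usually competes with a fraction of the optimum [8], whereas we compete with the exact expert. Jabbari et al. [9] give mistake bounds for linear programs whose constraints or objective are unknown. Reuse of old solutions is familiar in scheduling [10] and in predict-and-optimize methods [11].

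We borrow several techniques. The exponent $(n-1)/2$, and the device of adding a normal vector to a boundary point, come from the approximation of convex bodies by polytopes [12, 13]. Our difficulty is that the normals are unknown and their estimates keep changing. The computational bound uses the graph of Feige et al. [15] and the idea of a universal instance from [16]. It also adapts Schapire's observation that efficient learners yield small circuits [17]. Hardness of low-delay scheduling, without an expert to watch, was proved in [14].

Section 2 gives the model. Section 3 presents two algorithms, and Section 4 proves the lower bounds. Section 5 treats four queues and approximate experts, and Section 6 concludes.

## 2. Projective Cone Scheduling with an Approximate Solver

We use the model of [1]. There are $n\ge2$ queues and a finite set $\mathcal S\subset\mathbb Z_+^n$ of configurations with known $\ell_\infty$-diameter $D>0$. The backlog evolves as
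$$x_{t+1}=x_t-\min\{s_t,x_t\}+a_t,$$
where $x_1$ and the arrivals $a_t$ are arbitrary vectors in $\mathbb Z_+^n$. Let $y_t=x_t/\|x_t\|_1$, with $y_t=0$ if $x_t=0$. The expert chooses
$$s_t\in\arg\max_{s\in\mathcal S}\langle s,By_t\rangle$$
and breaks ties by a fixed order. The matrix $B$ is symmetric and positive definite, with non-positive off-diagonal entries.

For a symmetric matrix $M$, write $\|M\|=\sum_{i\le j}|M(i,j)|$. Let $\mathcal B$ be the set of symmetric matrices with non-negative diagonal, non-positive off-diagonal entries and $\|M\|=1$. Let $\mathcal B_+$ consist of its positive semidefinite members. As in [1], we normalize so that $B\in\mathcal B_+$.

We identify $B$ with the triangular array $b(i,i)=B(i,i)$, $b(i,j)=-B(i,j)$ for $i<j$. Then $\mathcal B$ is the probability simplex on $p=n(n+1)/2$ coordinates. Define an array $\phi(\delta,y)$ with diagonal entries $\delta(i)y(i)$ and off-diagonal entries $-\delta(i)y(j)-\delta(j)y(i)$. For $\|y\|_1\le1$ and symmetric $M$,
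$$\langle\delta,By\rangle=\langle b,\phi(\delta,y)\rangle,\qquad \|\phi(\delta,y)\|_\infty\le\|\delta\|_\infty,\qquad |\langle\delta,My\rangle|\le\|M\|\,\|\delta\|_\infty. \tag{1}$$
The column sums $c_j(M)=\sum_i|M(i,j)|$ satisfy $\sum_jc_j(M)\le2$ for $M\in\mathcal B$.

In slot $t$ the learner sees $x_t$, outputs $\hat s_t\in\mathcal S$, and then sees $s_t$. The horizon $T$ is known. The learner has an **$\alpha$-solver**, where $0<\alpha\le1$. Given $M\in\mathcal B$ and a normalized backlog $y$, this returns some $\tilde s\in\mathcal S$ with
$$\langle\tilde s,My\rangle\ge\max_{s\in\mathcal S}\langle s,My\rangle-\alpha D.$$
By (1), a routine that always returns the same configuration is a 1-solver. If $0\in\mathcal S$, every $(1-\alpha)$-approximation algorithm is an $\alpha$-solver.

Throughout, $c$ and $C$ denote positive absolute constants, and $z^+=\max\{z,0\}$.

## 3. The Learning Algorithms

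We begin with the loss. If $\hat B_t$ is the learner's estimate, put
$$r_t=\langle s_t-\hat s_t,By_t\rangle\ge0,\qquad e_t=\langle s_t-\hat s_t,\hat B_ty_t\rangle.$$
We call $r_t$ the *shortfall*. Up to a factor-two convention on the diagonal, the loss in [1] is $r_t-e_t$, and an exact solver guarantees $e_t\le0$. With an approximate solver the two terms can cancel. Indeed, $r_t-e_t=0$ for every decision when $\hat B_t=B$. We therefore use
$$\ell_t=r_t+|e_t|=r_t-e_t+2e_t^+,$$
which agrees with the original loss when the solver is exact. Our upper bounds are for $\ell_t$, and our lower bounds hold already for $r_t$. The rate that appears in both is
$$\rho_n(T)=\frac{T^{-2/k}}{k},\qquad k=\min\{n-1,\lceil\ln T\rceil\}. \tag{2}$$

We use multiplicative weights in its regularized-leader form. Let $\mathcal K\subseteq\mathcal B$ be closed and convex, let the arrays $m_t$ satisfy $\|m_t\|_\infty\le G$, and let $\eta=\sqrt{\ln(p)/T}$. Set
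$$\hat b_t=\arg\min_{b'\in\mathcal K}\Big\{\frac\eta G\sum_{\tau<t}\langle b',m_\tau\rangle+\sum_{i\le j}b'(i,j)\ln b'(i,j)\Big\}. \tag{3}$$
The standard analysis [18, Section 2.5] gives, for every $b\in\mathcal K$ and every sequence $m_t$,
$$\frac1T\sum_{t=1}^T\langle\hat b_t-b,m_t\rangle\le2G\eta,\qquad \|\hat B_{t+1}-\hat B_t\|\le\eta. \tag{4}$$

### 3.1 A Dimension-Free Algorithm

The first algorithm compares the solver's answer with every configuration the expert has used.

> **Algorithm 1.** Take $\mathcal K=\mathcal B$ and $G=D$. In slot $t$:
> 1. Compute $\hat B_t$ from (3), and obtain $\tilde s_t$ by calling the solver on $(\hat B_t,y_t)$.
> 2. Output a maximizer $\hat s_t$ of $\langle s,\hat B_ty_t\rangle$ over $\{\tilde s_t,s_1,\dots,s_{t-1}\}$.
> 3. Observe $s_t$ and set $m_t=\phi(\hat s_t-s_t,y_t)$.

Here (3) is the usual exponential update, so slot $t$ costs one solver call and $O(n^2+nt)$ operations. Step 2 ensures that
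$$e_t\le\alpha D,\qquad e_t\le\langle s_t-s_\tau,\hat B_ty_t\rangle\quad\text{for all }\tau<t. \tag{5}$$

**Lemma 1.** *Let $T\ge2$. Suppose that (5) holds, $\hat B_t\in\mathcal B$, and $\|\hat B_{t+1}-\hat B_t\|\le T^{-1/4}$ for all $t$. Then $\frac1T\sum_te_t^+\le37D/\ln T$.*

*Proof.* Fix $M\in\mathcal B$ and $\epsilon>0$. As $s$ ranges over $\mathcal S$, coordinate $j$ of $Ms$ stays in an interval of length $Dc_j(M)$. Since $\max\{1,\lceil z\rceil\}\le2^z$ for $z\ge0$, the set $M\mathcal S$ can be partitioned into at most
$$\prod_j2^{c_j(M)/\epsilon}\le4^{1/\epsilon}$$
boxes of side at most $\epsilon D$.

Divide time into windows of $\lceil T^{1/8}\rceil$ slots. There are at most $2T^{7/8}$ windows. In each window use the boxes of its first estimate $M$, and note that $\|\hat B_t-M\|\le T^{-1/8}$ throughout the window. If $Ms_t$ shares a box with $Ms_\tau$ for an earlier slot $\tau$ of the window, then (1) and (5) give
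$$e_t\le\|M(s_t-s_\tau)\|_\infty+DT^{-1/8}\le D(\epsilon+T^{-1/8}).$$
At most $4^{1/\epsilon}$ slots per window have no such $\tau$, and these have $e_t\le D$.

Take $\epsilon=16\ln4/\ln T$, so that $4^{1/\epsilon}=T^{1/16}$. Using $T^{-a}\le1/(ea\ln T)$, we obtain
$$\frac1{DT}\sum_te_t^+\le\epsilon+T^{-1/8}+2T^{-1/16}\le\frac{37}{\ln T}.\qquad\square$$

**Theorem 1.** *If $T\ge\ln^2p$, then Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\ell_t\le2D\sqrt{\frac{\ln p}T}+2D\min\Big\{\alpha,\frac{37}{\ln T}\Big\}.$$

*Proof.* By (1), $\ell_t=\langle\hat b_t-b,m_t\rangle+2e_t^+$. Bound the first term by (4). Bound the second by (5) or by Lemma 1, which applies because $\eta\le T^{-1/4}$. $\square$

### 3.2 A Minimax Algorithm

Two changes give the optimal rate when $n$ is small compared with $\ln T$. We keep the estimate positive semidefinite. We also test each new configuration against all earlier backlogs, since the expert could have used it there and did not.

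> **Algorithm 2.** Take $\mathcal K=\mathcal B_+$ and $G=5D$. In slot $t$, perform steps 1 and 2 of Algorithm 1, and then:
>
> 3. Observe $s_t$. Compute $h_t=\max_{\tau\le t}\langle s_t-s_\tau,\hat B_ty_\tau\rangle$ and a maximizer $\tau(t)$.
> 4. Set $m_t=\phi(\hat s_t-s_t,y_t)+4\phi(s_t-s_{\tau(t)},y_{\tau(t)})$.

The choice $\tau=t$ shows that $h_t\ge0$. Put $\gamma_t=(e_t-2h_t)^+$. This is the part of $e_t$ that cannot be charged to a detected error in $\hat B_t$. The next lemma bounds how often it is large, however the estimates move in $\mathcal B_+$.

**Lemma 2.** *Let $N(\epsilon)$ be the number of slots with $\gamma_t>\epsilon D$. With $C_0=190^4$,*
$$N(\epsilon)\le\Big(\frac{C_0}{n\epsilon}\Big)^{(n-1)/2}\qquad\text{for }0<\epsilon\le1/n.$$

*Proof.* Translate and scale so that $\mathcal S\subseteq[0,1]^n$ and $D=1$. Call slot $t$ *bad* if $\gamma_t>\epsilon$. A bad slot has $e_t>0$, and hence $\|y_t\|_1=1$. By (5) and the definition of $h_t$, for bad $t$, any $\tau<t$ and any $\lambda,\lambda'\in[1,2]$,
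$$\langle s_t-s_\tau,\hat B_t(\lambda y_t-\lambda'y_\tau)\rangle\ge e_t-2h_t>\epsilon. \tag{6}$$

Give slot $t$ the *type* $w$, where $w(j)=\lfloor nc_j(\hat B_t)\rfloor+1$. A type is a vector of $n$ positive integers with sum at most $3n$, so there are at most $\binom{3n}n\le8^n$ types. Fix one, and write $\|z\|_w^2=\sum_jw(j)z(j)^2$. Every slot of this type satisfies
$$\langle z,\hat B_tz\rangle\le\sum_jc_j(\hat B_t)z(j)^2\le\|z\|_w^2/n.$$

Let $\zeta=2\sqrt{n\epsilon}\le2$. To each bad slot of type $w$ attach the points
$$s_t+n\lambda y_t,\qquad\lambda\in\{1,1+\zeta,1+2\zeta,\dots\}\cap[1,2].$$
Each slot receives at least $1/\zeta$ points. We claim that any two attached points are at squared $w$-distance at least $n\zeta^2=4n^2\epsilon$.

For two points of the same slot, this follows from $\|y_t\|_w^2\ge\|y_t\|_2^2\ge1/n$. For slots $\tau<t$, put $f=s_t-s_\tau$ and $g=n(\lambda y_t-\lambda'y_\tau)$. Then
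$$\|f+g\|_w^2\ge n\langle f+g,\hat B_t(f+g)\rangle\ge4n\langle f,\hat B_tg\rangle>4n^2\epsilon.$$
The middle inequality uses $\langle f-g,\hat B_t(f-g)\rangle\ge0$, and the last is (6).

It follows that the translates of the open box $\prod_j\big(0,\zeta/\sqrt{w(j)}\big)$ by the attached points are disjoint. By the AM–GM inequality, each has volume at least $\zeta^n3^{-n/2}$. All of them lie in $\{z\ge0:\sum_jz(j)\le5n\}$, whose volume is $(5n)^n/n!\le(5e)^n$. So at most $(5\sqrt3e)^n\zeta^{-(n-1)}$ bad slots have type $w$.

Summing over types gives $N(\epsilon)\le190^n\zeta^{-(n-1)}$. This implies the stated bound because $n\le2(n-1)$. $\square$

**Theorem 2.** *If $n\ge4$ and $T\ge\ln^2p$, then Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\ell_t\le10D\sqrt{\frac{\ln p}T}+CD\min\{\alpha,\rho_n(T)\}.$$

*Proof.* The expert was optimal in slot $\tau(t)$, so $\langle s_t-s_{\tau(t)},By_{\tau(t)}\rangle\le0$. Hence $\langle\hat b_t-b,m_t\rangle\ge r_t-e_t+4h_t$. Since $e_t^+\le2h_t+\gamma_t$, we obtain
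$$\ell_t\le\langle\hat b_t-b,m_t\rangle+2\gamma_t. \tag{7}$$
The first term is controlled by (4), and $\gamma_t\le e_t^+\le\alpha D$. It remains to show that $\sum_t\gamma_t\le CDT\rho_n(T)$. Put $d=n-1\ge3$ and $K=3\ln(2\sqrt{C_0})$.

Suppose that $\ln T<Kd$. Then $k\ge(\ln T)/K$, so $\rho_n(T)\ge e^{-2K}/\lceil\ln T\rceil$. Lemma 1 now gives the required bound.

Suppose instead that $\ln T\ge Kd$, so that $k=d$. Let $\epsilon_0=C_0T^{-2/d}/n\le C_0\rho_n(T)$. Lemma 2 gives $N(\epsilon)\le T(\epsilon_0/\epsilon)^{d/2}$ for $\epsilon\le1/n$. For larger $\epsilon$ it gives $N(\epsilon)\le N(1/n)\le C_0^{d/2}$. Therefore
$$\frac1D\sum_t\gamma_t=\int_0^1N(\epsilon)\,d\epsilon\le T\epsilon_0+T\int_{\epsilon_0}^\infty\Big(\frac{\epsilon_0}\epsilon\Big)^{d/2}d\epsilon+C_0^{d/2}\le3T\epsilon_0+C_0^{d/2}.$$
Finally, $T\epsilon_0\ge T^{1/3}/n\ge2^dC_0^{d/2}/n\ge C_0^{d/2}$, so the right side is at most $4T\epsilon_0$. $\square$

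## 4. The Lower Bounds

### 4.1 A Black-Box Bound

We now give the learner more power than our algorithms use. It may be randomized, it is told $B$, and it may call the solver without limit. It may also make a total of $T^2$ *feasibility tests*, each asking whether a given vector belongs to $\mathcal S$. Its decisions must be feasible. Apart from $D$, it learns about $\mathcal S$ only from the solver, the tests and its observations of the system.

We write $\downarrow\!U$ for the set of non-negative integer vectors dominated by some member of $U$.

**Theorem 3.** *Let $n\ge2$, $T\ge2$ and $0<\alpha\le1$. For every such learner there is an instance on which*
$$\mathbb E\,\frac1T\sum_{t=1}^Tr_t\ge cD\min\{\alpha,\rho_n(T)\}.$$
*In this instance $B$ is diagonal, $\mathcal S$ is downward closed, and $s_t\le x_t$ in every slot. The solver is a $(1-\alpha)$-approximation algorithm for every linear objective.*

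*Proof.* The solver will optimize over a public paraboloid. Slightly above it we hide one configuration for each slot. With $k$ as in (2), set
$$q=\big\lceil\max\{44\,T^{1/k},(k\alpha)^{-1/2}\}\big\rceil,\quad L=q^2,\quad\beta=10k^2L,\quad A=\beta L,\quad H=2kL.$$

*The paraboloid.* We use $k+1$ queues, labelled $0,\dots,k$. Any others stay empty, are never served, and are omitted from the notation. Let $B$ be diagonal, with entries proportional to $k$ on queue 0, to 1 on queues $1,\dots,k$, and to $1/n$ on the others. The normalizing sum is at most $3k$.

For $u,v$ in the grid $V=\{2L,\dots,3L\}^k$, define two configurations and a backlog:
$$\sigma(v)=\big(2A-\|v\|_2^2,\ \beta v-A\mathbf 1\big),\qquad\sigma^-(v)=\sigma(v)-(H,0,\dots,0),\qquad\xi(u)=(5kA,\ \beta u).$$
Since $\|v\|_2^2+H\le10kL^2\le A$, all coordinates of $\sigma(v)$ and $\sigma^-(v)$ lie in $[A,2A]$.

We have $\|\xi(u)\|_1\le8kA$. Hence, at backlog $\xi(u)$, the objective $\langle s,By\rangle$ equals
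$$W_u(s)=s(0)+\frac2\beta\sum_{j=1}^ku(j)s(j)$$
times a factor of at least $5k^2A/(3k\cdot8kA)>1/5$. Expanding the square gives
$$W_u(\sigma(v))=W_u(\sigma(u))-\|v-u\|_2^2. \tag{8}$$

*The hidden configurations.* The cube $\{2L,\dots,3L-q\}^k$ has at least $(L/2)^k$ points. A Euclidean ball of radius $3q\sqrt k$ contains at most $(8eq)^k$ integer points, because the unit cubes centered at them lie in an $\ell_1$-ball of radius $4qk$. Greedy selection therefore gives at least $(q/44)^k\ge T$ *sites* in the cube, at pairwise distance at least $3\sqrt{kL}$.

Take $T$ sites $u_1,\dots,u_T$. The *cell* of $u_t$ is $u_t+\{0,\dots,q-1\}^k\subseteq V$. Its points lie within $\sqrt{kL}$ of $u_t$, so the cells are disjoint. Draw $v_t$ uniformly from cell $t$, independently for each $t$, and let
$$\mathcal S_0=\;\downarrow\!\{\sigma^-(v):v\in V\},\qquad\mathcal S=\mathcal S_0\;\cup\downarrow\!\{\sigma(v_1),\dots,\sigma(v_T)\}.$$
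Then $D=2A=20k^2L^2$.

The solver maximizes exactly over $\mathcal S_0$, so its answers do not depend on the $v_t$. Both sets are downward closed, and $\sigma^-(v)\ge(1-H/A)\sigma(v)$. Since $H/A=1/(5kL)\le\alpha$, the solver is a $(1-\alpha)$-approximation algorithm.

*The trajectory.* Consider backlog $\xi(u_t)$, and let $W^*=W_{u_t}(\sigma(u_t))$. By (8), the values of $W_{u_t}$ are:

- at least $W^*-kL$ at $\sigma(v_t)$;
- at most $W^*-2kL$ on $\mathcal S_0$;
- at most $W^*-4kL$ at or below $\sigma(v_\tau)$, for $\tau\ne t$.

So the expert chooses $s_t=\sigma(v_t)$, and $s_t\le\xi(u_t)$. Take $x_1=\xi(u_1)$ and $a_t=\xi(u_{t+1})-\xi(u_t)+\sigma(v_t)$ for $t<T$. These arrivals are non-negative, and they give $x_t=\xi(u_t)$ for all $t$. Moreover,
$$r_t\ge\frac{kL}5=\frac D{100kq^2}\qquad\text{unless }\hat s_t\le\sigma(v_t)\text{ and }\hat s_t\notin\mathcal S_0. \tag{9}$$

*Feasibility tests reveal little.* Let $s\in\mathbb Z_+^n\setminus\mathcal S_0$, and let $V(s)=\{v\in V:s\le\sigma(v)\}$. We claim that $|V(s)|\le4^k$.

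Suppose that $V(s)$ is nonempty, and let $w\in V$ be its coordinatewise minimum. Then $s(j)\le\sigma^-(w)(j)$ for $j\ge1$. Since $s\notin\mathcal S_0$, we must have $s(0)>2A-\|w\|_2^2-H$. Hence every $v\in V(s)$ satisfies
$$H>\|v\|_2^2-\|w\|_2^2\ge4L\|v-w\|_1.$$
So $v-w$ is a non-negative integer vector with sum less than $k$. There are at most $\binom{2k}k\le4^k$ such vectors, which proves the claim.

Whenever the learner tests or outputs some $s\notin\mathcal S_0$, let it *guess* each point of $V(s)$ and be told whether that point is one of $v_1,\dots,v_T$. These answers determine the outcome of the test. There are at most $4^k(T^2+T)$ guesses in total. The exception in (9) can occur only if $v_t$ is guessed before the expert reveals it, in which case we say that $v_t$ is *found*.

Fix the learner's random bits and all $v_\tau$ with $\tau\ne t$. Until $v_t$ is found or revealed, nothing the learner sees depends on it. The learner therefore works through a fixed list of $J\le q^k$ distinct points of cell $t$, and it finds $v_t$ with probability $J/q^k$. It reaches the $i$th point of the list with probability $1-(i-1)/q^k$, so it makes at least $J/2$ guesses in the cell in expectation.

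Thus the probability of finding $v_t$ is at most $2q^{-k}$ times the expected number of guesses in cell $t$. Summing over $t$, the expected number of points found is at most
$$\frac{2\cdot4^k(T^2+T)}{q^k}\le4T\Big(\frac4{44}\Big)^k<\frac T2.$$

By (9), the expected average shortfall is at least $D/(200kq^2)$. The choice of $q$ gives $kq^2\le45^2/\min\{\alpha,\rho_n(T)\}$. Some fixed choice of $v_1,\dots,v_T$ attains at least the expectation. $\square$

Let $\mathcal L(n,T,\alpha)$ be the minimax value of $\mathbb E\sum_t\ell_t/(DT)$. The worst case is taken over $D$, $\mathcal S$, $B$, the solver, the initial backlog and the arrivals.

**Corollary 1.** *If $n\ge5$, $T\ge\ln^2p$ and $\sqrt{\ln(p)/T}\le\alpha\le1$, then*
$$c\min\{\alpha,\rho_n(T)\}\le\mathcal L(n,T,\alpha)\le C\min\{\alpha,\rho_n(T)\}.$$
*This holds whether or not the learner has the extra powers above.*

*Proof.* By Theorems 2 and 3, it suffices to check that $\eta\le C\rho_n(T)$. If $k=\lceil\ln T\rceil$, then $\eta\le T^{-1/4}$ and $\rho_n(T)\ge e^{-2}/k$. Otherwise $k=n-1$. For $n=5$ we then have $\rho_n(T)=T^{-1/2}/4$. For $n\ge6$ we have $\rho_n(T)\ge T^{-2/5}/\lceil\ln T\rceil$ and $p\le(\ln T+3)^2$. In each case the inequality follows. $\square$

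The instances in Theorem 3 have $D=O(\min\{\alpha,\rho_n(T)\}^{-2})$. For constant $\alpha$ and $n\ge\ln T$, this is $O(\ln^2T)$. For fixed $n$, some growth of $D$ is needed for a rate slower than $T^{-1/2}$, because (5) allows $e_t>0$ in at most $|\mathcal S|\le(D+1)^n$ slots.

### 4.2 A Computational Bound

We next hide nothing from the learner and limit only its running time. The learner is given a conflict graph on the $n$ queues, and $\mathcal S$ consists of the indicator vectors of its independent sets. Thus $D=1$. The expert is known to use MaxWeight, so $B=I/n$. A learner is *efficient* if it is a randomized algorithm that runs in time polynomial in $n$ and $T$ on backlogs in $\{0,1\}^n$.

The upper bound carries over to this setting. Take $\hat B_t=B$ and $\tilde s_t=0$ in Algorithm 1. This learner is efficient, and Lemma 1 bounds its average shortfall by $37/\ln T$.

For the lower bound we assume the **non-uniform exponential time hypothesis**: there is $\delta>0$ such that, for infinitely many $N$, no circuit of size $2^{\delta N}$ decides satisfiability of 3-CNF formulas with $N$ clauses. By the sparsification lemma [19], this is equivalent to the version that counts variables. We also use two published results.

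- **Codes [20].** There are binary codes of constant rate and constant relative distance with linear-size encoding circuits.
- **Proofs of proximity [21, 22].** For each $\epsilon>0$ there are constants $\kappa\in\mathbb N$ and $\gamma>0$ with the following property. For every circuit $\Phi$ of size $S$ there is a list of $R\le S\,\mathrm{polylog}\,S$ tests, each reading at most $\kappa$ bits of the input and of an auxiliary proof. If $\Phi$ accepts the input, some proof passes every test. If the input is at relative distance at least $\epsilon$ from every accepted input, every proof passes at most $(1-\gamma)R$ tests.

**Theorem 4.** *Assume the non-uniform exponential time hypothesis. For every efficient learner and infinitely many $T$, there are a conflict graph with $n\le\ln T\,(\ln\ln T)^C$ vertices and an arrival sequence with all $x_t\in\{0,1\}^n$ such that*
$$\mathbb E\,\frac1T\sum_{t=1}^Tr_t\ge\frac1{\ln T\,(\ln\ln T)^C}.$$

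*Proof.* *One graph for all formulas.* Describe a formula with $N$ clauses, over at most $3N$ variables, by $\Theta(N\log N)$ bits. Let $E$ be a code as above for these descriptions. Let $\Phi(z,\psi,\omega)$ accept when $z=E(\psi)$ and the assignment $\omega$ satisfies the formula $\psi$. This circuit has size $N\,\mathrm{polylog}\,N$, since sorting networks can route the values of the variables to their occurrences.

The block $z$ is a constant fraction of the input. Hence, if $\psi$ is unsatisfiable, every input with $z=E(\psi)$ is at constant relative distance from all accepted inputs. Take the corresponding $R\le N\,\mathrm{polylog}\,N$ tests.

Following [15], create a vertex for each test and each passing assignment to the bits it reads. Join two vertices if they disagree on some bit. The graph has $n\le2^\kappa R$ vertices and depends only on $N$.

Let $x^\psi\in\{0,1\}^n$ mark the vertices consistent with $z=E(\psi)$. An independent set of marked vertices contains at most one vertex per test, and it extends to an assignment with $z=E(\psi)$ that passes those tests. Conversely, every assignment with $z=E(\psi)$ gives an independent set with one marked vertex per test passed. Therefore
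$$\max_{s\in\mathcal S}\langle s,x^\psi\rangle\ \begin{cases}=R&\text{if }\psi\text{ is satisfiable},\\ \le(1-\gamma)R&\text{otherwise}.\end{cases} \tag{10}$$

*The arrivals.* A uniformly random assignment is consistent with each vertex with probability at least $2^{-\kappa}$, and the consistent vertices form an independent set. So MaxWeight removes at least a $2^{-\kappa}$ fraction of any 0/1 backlog in one slot. Without arrivals, it empties the system in $\Lambda=\lceil2^\kappa\ln n\rceil+1$ slots. We can thus divide time into blocks of $\Lambda$ slots and start each block at any backlog $x^\psi$ we choose.

Say that the learner *fails* on a satisfiable $\psi$ if its decision in the first slot of the block has $\langle\hat s_t,x^\psi\rangle\le(1-\gamma)R$. A failure costs
$$r_t\ge\gamma R/n^2\ge\gamma2^{-\kappa}/n.$$

*A successful learner gives a small circuit.* Choose a constant $a\ge1$ such that a randomized circuit of size $(nT)^a$ simulates the learner's entire run. Set $T=\lceil2^{\delta N/(2a)}\rceil$.

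Suppose that after some fixed, possibly empty, sequence of blocks, the learner fails with probability less than $1/2$ on every satisfiable formula that could start the next block. The backlogs and expert decisions in those blocks do not depend on the learner, so we can hardwire them into a circuit.

On input $\psi$, the circuit replays this history to the learner and then presents $x^\psi$. It accepts if the decision is an independent set with more than $(1-\gamma)R$ marked vertices. By (10), it never accepts an unsatisfiable formula, and it accepts each satisfiable formula with probability greater than $1/2$.

After $O(N\log N)$ independent repetitions, a union bound over formulas lets us fix the random bits. This gives a deterministic circuit for satisfiability of size $\mathrm{poly}(N)\,T^a$, which is less than $2^{\delta N}$ for large $N$.

By the hypothesis, for infinitely many $N$ no such sequence of blocks exists. For these $N$, we choose the formulas one after another so that the learner fails in each block with probability at least $1/2$. Its expected average shortfall is then at least
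$$\frac{\gamma2^{-\kappa}}{2n\Lambda}\ge\frac c{n\ln n}.$$
Since $N=\Theta(\ln T)$ and $n\le N\,\mathrm{polylog}\,N$, the theorem follows. One extra factor of $\ln\ln T$ absorbs the constants that depend on $a$ and $\delta$. $\square$

## 5. Extensions

We first close the gap at $n=4$, where the term $\sqrt{\ln(p)/T}$ in Theorem 2 exceeds $\rho_4(T)$. Put $z_t=\langle\hat b_t-b,m_t\rangle$, so that $|z_t|\le10D$. In Algorithm 2, replace (3) by the online Newton step on $\mathcal B_+$ with the quadratic surrogate losses of [4, Section 2]. The guarantee stated there reads
$$\sum_t\Big(z_t-\frac{z_t^2}{50D}\Big)=O(Dp\ln T).$$
By (7), $z_t\ge-2\gamma_t$, and so $z_t^2/(50D)\le|z_t|/5\le(z_t+4\gamma_t)/5$. It follows that
$$\sum_t\ell_t\le O(Dp\ln T)+3\sum_t\gamma_t.$$
Lemma 2 does not depend on how the estimates move, so the second case in the proof of Theorem 2 still applies. For fixed $\alpha$, the optimal rate with four queues is therefore $\Theta(T^{-2/3})$.

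We next allow the expert to use a heuristic as well. Call the expert *$\alpha$-accurate* if each $s_t$ is within $\alpha D$ of optimal, with no other restriction. The shortfall $r_t$ relative to the expert may now be negative, and we study its signed average.

For Algorithm 1 we have $r_t=\langle\hat b_t-b,m_t\rangle+e_t$. Neither (4) nor Lemma 1 uses the optimality of the expert, so the bound $O(D/\ln T)$ remains valid. For a fixed number of queues, however, the exponent changes.

**Theorem 5.** *Fix $n\ge3$ and $0<\alpha\le1$. Suppose that the expert is $\alpha$-accurate and that the learner has an $\alpha$-solver but no feasibility tests. Then the minimax value of $\mathbb E\sum_tr_t/(DT)$ is $\Theta(T^{-2/(n+1)})$, with constants depending on $n$ and $\alpha$. Algorithm 1 attains this rate.*

*Proof.* For the upper bound, translate and scale so that $\mathcal S\subseteq[0,1]^n$ and $D=1$. Fix $\epsilon\in(0,1]$. For each slot with $e_t>\epsilon$, let $g_t$ be the unit vector in the direction of $\hat B_ty_t$. Since $\|\hat B_ty_t\|_2\le1$, (5) gives $\langle s_t-s_\tau,g_t\rangle>\epsilon$ for all $\tau<t$.

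Let $U_t$ be the tube of points $z=s_t+\lambda g_t+\nu$ with $\lambda\in[1,2]$ and $\|\nu\|_2^2\le\epsilon$. For such a point and any $\tau<t$,
$$\|z-s_\tau\|_2^2-\|z-s_t\|_2^2=2\lambda\langle s_t-s_\tau,g_t\rangle+\|s_t-s_\tau+\nu\|_2^2-\|\nu\|_2^2>\epsilon.$$
Also $\|z-s_t\|_2^2\le9$, so each point lies in at most $1+9/\epsilon$ tubes. The tubes have volume $\Omega(\epsilon^{(n-1)/2})$ and lie in $[-3,4]^n$. Hence $O(\epsilon^{-(n+1)/2})$ slots have $e_t>\epsilon$.

Integrating over $\epsilon$ gives $\sum_te_t^+=O(T^{1-2/(n+1)})$. The contribution of (4) is $O(\sqrt T)$, which is no larger when $n\ge3$.

For the lower bound, use the paraboloid and the sites of Theorem 3 with $k=n-1$. Put $J=\lfloor\alpha kq^2/2\rfloor$, and let $q\ge44$ be the least integer with $J(q/44)^k\ge T$. Then $q=\Theta(T^{1/(n+1)})$ and $JH\le\alpha A/10$.

Let $\sigma_j(v)$ be $\sigma(v)$ with coordinate 0 lowered by $(J-j)H$. The solver optimizes over $\mathcal S_0=\;\downarrow\!\{\sigma_0(v):v\in V\}$. The backlog makes up to $J$ passes through the sites, driven by arrivals as before. In pass $j\ge1$, at backlog $\xi(u)$, the expert plays $\sigma_j(u)$. Let $\mathcal S$ consist of $\mathcal S_0$ and everything dominated by an expert decision. Both the solver and the expert are $\alpha$-accurate.

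The smaller set $\mathcal S_0\;\cup\downarrow\!\{s_1,\dots,s_{t-1}\}$ defines a valid instance with the same observations up to the decision in slot $t$. The learner must be feasible on that instance too, so $\hat s_t$ belongs to this set.

Each member of the set is dominated either by a point on a lower layer or by a point at another site on the current layer. By (8), it trails $s_t$ in $W_u$ by at least $\min\{H,9kL\}=H$. Thus, in every slot,
$$\frac{r_t}D\ge\frac H{5D}=\frac1{50kq^2}=\Omega(T^{-2/(n+1)}).\qquad\square$$

## 6. Conclusions and Future Work

We have determined how approximate computation limits the emulation of a projective cone scheduler. The expert's own decisions compensate for any solver, but slowly. In large systems, reaching an average loss $\epsilon D$ well below the solver's accuracy takes $\exp(\Theta(1/\epsilon))$ observations in the worst case. Under the non-uniform exponential time hypothesis, a full description of the system does little to help an efficient learner.

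Some questions remain open. We have not determined the exact rate for two or three queues with an exact expert, and our absolute constants are large. Theorem 4 leaves a gap of a power of $\ln\ln T$. It would also be useful to know which configuration sets and local search heuristics used in practice allow faster rates than the worst case.
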